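# The Order Gap between Realizers and Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The realizability transformation of Fu and Komendantskaya makes a logic program compute its own proof evidence, the *realizer*. When the realizer is infinite, type class inference needs a *dictionary*: a finite, well-typed recursive term that unfolds to it. We determine what the order of a realizer says about the order of its dictionaries, for ground queries and lemmas built with implication and first-order universal quantification. Let $r$ be the least order of a recursion scheme for the realizer, and $d$ the least order of a dictionary. Over finite terms, the pairs $(r,d)$ that occur are exactly $(0,0)$ and those with $1\le r\le d\le\infty$. Thus a rational realizer can always be typed with quantified atomic lemmas, while a realizer of order one can require lemmas of any prescribed positive order. Only our examples for $r=1<d$ use existential variables. If rational infinite terms are admitted, one fixed clause has queries that share a single rational realizer and attain every value of $d$.

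## 1 Introduction

Proof-relevant resolution answers a query with evidence that records which Horn formulas were used. Fu and Komendantskaya [7] compute this evidence inside the logic program. Their *realizability transformation* gives every predicate an extra argument, in which resolution builds a term that we call the realizer. They prove that, after a successful derivation, the realizer represents a well-typed proof of the query. They leave the infinite case for future work, with the following example.

**Example 1.** The equality instances for the nested datatype Bush are:

$$\kappa_1:\ \mathrm{Eq}(x),\ \mathrm{Eq}(\mathrm{Bush}(\mathrm{Bush}(x)))\Rightarrow \mathrm{Eq}(\mathrm{Bush}(x))\qquad\qquad \kappa_2:\ \Rightarrow \mathrm{Eq}(\mathrm{Char})$$

The query $\mathrm{Eq}(\mathrm{Bush}(\mathrm{Char}))$ has an infinite realizer. As observed in [5], it is the unfolding of $g\,\kappa_2$, where

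$$g:\forall x.\,\mathrm{Eq}(x)\Rightarrow \mathrm{Eq}(\mathrm{Bush}(x))\qquad\qquad g\,a=\kappa_1\,a\,(g\,(g\,a)).$$

The equation for $g$ does two jobs. Without its type, it is a recursion scheme that represents the realizer finitely. With its type, it is a dictionary. The concluding section of [7] asks for a finite representation of the realizer in order to construct a dictionary. It also proposes to extend the type system from Horn formulas to implicational formulas. We ask how far this plan can go: if the realizer has a simple finite representation, how deeply must implications be nested in a dictionary?

Several methods of constructing such proofs are known. Cycle detection [11] uses atomic coinductive hypotheses. Corecursive resolution [8] uses Horn lemmas, and its soundness and incompleteness are studied in [5]. Hereditary Harrop formulas and infinite terms are admitted in [1], and [9] shows that lemmas cannot be eliminated. Fu [6] erases typed evidence to the simply typed lambda calculus with recursion, which gives the inequality $r\le d$. We know of no earlier comparison of the two orders beyond this inequality.

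In Section 2 we define dictionaries and the two orders. Erasure cannot separate $d$ from $r$, so in Section 3 we replace it by a translation that keeps a bounded part of every goal. We call the resulting tree the *shadow* of a derivation. Its order is a lower bound for the order of the dictionary.

In Section 4 we show that the correspondence between realizers and proofs extends to all rational realizers, provided that terms are finite (Theorem 1). With rational streams as terms, it fails at every order for a single clause (Theorem 2).

Section 5 contains the main construction. For every $n\ge1$ we give a query over finite terms whose only realizer has order one, as in Example 1, but whose best dictionary has order exactly $n$ (Theorem 3). For $n\ge2$ the programs use existential variables, through which unification moves data without leaving a trace in the realizer. We then list all possible pairs $(r,d)$ over finite terms (Theorem 5). Section 6 concludes, and the appendices prove two technical lemmas.

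## 2 A Type System for Dictionaries: Implicational Formulas as Types

A program $\Phi$ is a finite set of labelled Horn clauses $\kappa:B_1,\dots,B_m\Rightarrow H$, with all variables universally quantified. A variable is *existential* if it occurs in the body of a clause but not in its head. The program is *non-overlapping* if the heads of distinct clauses have no common instance. Terms are finite and first-order, except in Section 4.2. Signatures are finite and contain a constant. We write $t\cdot v$ for the list with head $t$ and tail $v$.

**Definition 1 (Derivations and Realizers).** A *derivation* of a ground atom $A$ is a possibly infinite tree with the atom $A$ at its root. Each node carries a clause name $\kappa$ and a ground atom $\sigma H$, and its children carry the ground atoms $\sigma B_1,\dots,\sigma B_m$, where $(\kappa:B_1,\dots,B_m\Rightarrow H)\in\Phi$. The *realizer* of the derivation is its tree of clause names.

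If we write $f_\kappa$ for $\kappa$, the realizer is the term that the transformation of [7] places in the extra argument of $A$.

**Definition 2 (Type System).** Formulas and proof terms are given by

$$F::=A\mid F\Rightarrow F\mid\forall x.F\qquad\qquad e::=a\mid g\mid\kappa\,e_1\dots e_m\mid\lambda a.e\mid e\,e'$$

where $a$ is a proof variable and $g$ is a lemma name. Variables and lemma names have the types declared for them in the context $\Gamma$. The other rules are

$$\frac{\Gamma,a:F\vdash e:G}{\Gamma\vdash\lambda a.e:F\Rightarrow G}\qquad\frac{\Gamma\vdash e:F\Rightarrow G\quad\Gamma\vdash e':F}{\Gamma\vdash e\,e':G}\qquad\frac{\Gamma\vdash e:F\quad x\notin\mathrm{FV}(\Gamma)}{\Gamma\vdash e:\forall x.F}$$

$$\frac{\Gamma\vdash e:\forall x.F}{\Gamma\vdash e:[t/x]F}\qquad\frac{\Gamma\vdash e_1:\sigma B_1\ \ \cdots\ \ \Gamma\vdash e_m:\sigma B_m}{\Gamma\vdash\kappa\,e_1\dots e_m:\sigma H}\ \ (\kappa:B_1,\dots,B_m\Rightarrow H)\in\Phi$$

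Atoms have *order* $0$, quantifiers do not change the order, and $\mathrm{ord}(F\Rightarrow G)=\max(\mathrm{ord}\,F+1,\mathrm{ord}\,G)$.

**Definition 3 (Dictionary).** A *dictionary* for $A$ consists of finitely many lemmas $g:F=e$, with $F$ closed, and a main term $e_0$. It comes with typing derivations of each $e:F$ and of $e_0:A$, in the context that declares all the lemmas.

We require that head reduction of $e_0$, by beta-steps and unfolding of lemmas, reaches a term $\kappa\,e_1\dots e_m$, and that the same holds hereditarily for each $e_i$. The resulting tree of clause names is *generated* by the dictionary. The *order* of the dictionary is the largest order of a formula in its typing derivations. The clauses in side conditions are not counted.

The Horn lemmas of [8] have order at most one. We impose no syntactic guardedness condition, so our lower bounds do not depend on the choice of one. All lemmas that we construct are nevertheless *guarded*: they have the form $g\,a_1\dots a_k=\kappa\,e_1\dots e_m$. This ensures the condition on head reduction. Indeed, beta-reduction terminates by simple typability, and one unfolding at the head then produces a clause name.

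A *recursion scheme* is defined like a dictionary, but with a single atom $o$, no quantifiers, and constants $f:o,\dots,o\Rightarrow o$. Lambda lifting converts it to the usual applicative form without raising its order. The *order of a tree* is the least order of a scheme generating it. The trees of order $0$ are the *rational* trees, those with finitely many distinct subtrees.

**Definition 4.** Let $\rho$ be a realizer of $A$. We write $r$ for the order of $\rho$, and $d$ for the least order of a dictionary for $A$ generating $\rho$. A least order is $\infty$ if no scheme or dictionary exists.

In all our examples the query has exactly one realizer. The lower bounds therefore apply to every dictionary for the query.

## 3 Shadows of Derivations

The *cut* of a ground term consists of its root symbol and the root symbols of its immediate subterms. For example, the cut of a list of bits shows its first bit.

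**Definition 5 (Shadow).** The *shadow* of a derivation is obtained by replacing every argument of every atom by its cut. Clause names and predicate symbols are kept.

A shadow is a tree over a finite alphabet. The following lemma is proved in Appendix A, by replacing each quantifier with a finite product.

**Lemma 1.** *If a dictionary of order $n$ for $A$ generates $\rho$, then $A$ has a derivation with realizer $\rho$ whose shadow has order at most $n$. In particular, $r\le d$.*

To bound the order of a shadow from below, we use it as the storage of a machine.

**Definition 6 (Sweeping Machine).** For $n\le\infty$, an *$n$-sweep machine* is an alternating logarithmic-space Turing machine with an additional binary tape. In sweep $0$ it writes a word on this tape, of a length that it chooses. In each of at most $n$ further sweeps it runs over the word written in the preceding sweep, last bit first. Each move reads one bit and overwrites it.

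The machine receives no signal at the ends of the word. On every branch it must stay within the word, and it may begin a new sweep only when the current one is complete. It may halt at any time. It accepts if it has a finite accepting computation tree.

**Lemma 2.** *For $1\le n<\infty$, some $n$-sweep machine accepts a language outside $(n-1)$-EXPTIME. Some $\infty$-sweep machine accepts an undecidable language.*

Exponential gains from reversals or phases under alternation are known [10, 12]. Appendix B proves the exact form that we need. That proof, and the use of time complexity to separate orders, follow the method of Engelfriet [4].

Our alternating tree automata may stay at a node or move to its children, and they accept by finite runs. A tree $T$ *simulates $n$ sweeps* if, for every $n$-sweep machine, we can compute from an input $w$ in polynomial time an automaton that accepts $T$ iff the machine accepts $w$.

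**Lemma 3.** *If $2\le n\le\infty$ and $T$ simulates $n$ sweeps, then $T$ has order at least $n$.*

*Proof.* Suppose that $T$ has a scheme of order at most $m$, where $1\le m<n$. Replace every constant $f$ by a name $f'$ defined by $f'\,\underline a=f^+\,(f'\,\underline a)\,\underline a$, where $f^+$ is a new constant. This gives every node an extra child that is a copy of the node, and the order is still at most $m$. Staying at a node becomes an ordinary move. Acceptance by finite runs is the parity condition in which all priorities are odd.

By Ong's theorem [13], acceptance of the tree of an order-$m$ scheme by an alternating parity tree automaton is decidable in $m$-EXPTIME. So every $n$-sweep machine accepts a language in $m$-EXPTIME, contradicting Lemma 2. ∎

In every application below, the states of the automaton are the polynomially many configurations of the machine without its binary tape, together with finitely many auxiliary states. The current node represents the binary tape, and steps that do not use this tape stay at the node. It therefore suffices to say how the automaton reads a bit, writes a bit and begins a sweep.

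## 4 Rational Realizers

### 4.1 Finite Terms

In [8], anti-unification [14] of finitely many goals is used as a heuristic for finding lemmas. It becomes complete for rational realizers when it is applied to all goals that have the same evidence.

**Theorem 1.** *Over finite terms, every rational realizer of a ground atom is generated by a dictionary of order $0$ for that atom.*

*Proof.* For a nonempty, possibly infinite family $(t_\nu)$ of ground terms, define $\bigsqcup t_\nu$ as follows. If all members have the same root symbol, say $t_\nu=f(t^1_\nu,\dots,t^k_\nu)$, it is $f(\bigsqcup t^1_\nu,\dots,\bigsqcup t^k_\nu)$. Otherwise it is a variable named by the family. The recursion terminates because any one member is finite. We use the same definition for atoms with a common predicate. It has two properties.

1. If $\theta x=\bigsqcup\sigma_\nu x$ for every variable $x$ of $B$, then $\theta B=\bigsqcup\sigma_\nu B$. This follows by induction on $B$.
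2. If $A_\nu=A'_{h(\nu)}$ for a map $h$ of indices, then $\bigsqcup A_\nu$ is an instance of $\bigsqcup A'_\mu$. To see this, substitute $\bigsqcup t_{h(\nu)}$ for the variable named by $(t_\mu)$.

Fix a derivation of $A$ with rational realizer $\rho$. For each subtree $\pi$ of $\rho$, let $N_\pi$ be the set of nodes whose subderivation has realizer $\pi$. Let $A_\pi$ be the result of applying $\bigsqcup$ to the atoms at these nodes.

Suppose that $\pi=\kappa\,\pi_1\dots\pi_m$ and $\kappa:B_1,\dots,B_m\Rightarrow H$. Let $\sigma_\nu$ be the substitution used at $\nu\in N_\pi$, and define $\theta$ as in (1). Then $A_\pi=\theta H$. The $k$-th child of each $\nu\in N_\pi$ lies in $N_{\pi_k}$, so $\theta B_k$ is an instance of $A_{\pi_k}$ by (1) and (2). Hence the finitely many guarded lemmas

$$g_\pi:\forall\underline x.A_\pi\ =\ \kappa\,g_{\pi_1}\dots g_{\pi_m}$$

are well typed. By (2), $A$ is an instance of $A_\rho$, and we take $g_\rho$ as the main term. ∎

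### 4.2 Rational Terms

Structural resolution is also applied in [7] to streams. In this subsection we allow ground rational trees to occur in terms, and we identify terms that denote the same tree. Lemma 1 holds in this setting with the same proof. Theorem 1 does not.

Consider the program with the single clause

$$\kappa:\ V(u,\,0\cdot v,\,b\cdot s,\,e),\ \ V(u,\,b\cdot v,\,b\cdot s,\,e),\ \ V(v,\,e,\,s,\,e)\ \Rightarrow\ V(z\cdot u,\,v,\,b\cdot s,\,e).$$

It has no existential variables. It is productive in the sense of [7], since on finite goals term-matching decreases the sizes of the third and first arguments lexicographically. Define streams by $Z=0\cdot Z$, $s_0=Z$, $s_{i+1}=1\cdot s_i$ and $s_\infty=1\cdot s_\infty$.

**Theorem 2.** *With rational terms, for every $0\le n\le\infty$ the query $V(Z,Z,s_n,Z)$ has exactly one derivation. Its realizer is the rational tree $\rho=\kappa\,\rho\,\rho\,\rho$, and $d=n$.*

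*Proof.* All arguments remain rational streams, so the clause applies at every node, in exactly one way.

*Upper bound.* For finite $n$, define formulas $D_i$ of order $i$ by

$$D_0(u)=V(u,Z,Z,Z),\qquad D_i(u)=\forall v.\,D_{i-1}(v)\Rightarrow V(u,v,s_i,Z).$$

We use lemmas $\mathit{nil}_i:D_i(Z)$ for $i\le n$, and $\mathit{cons}_i:\forall z\,u.\,D_i(u)\Rightarrow D_i(z\cdot u)$ for $i<n$. In the following equations $i\ge1$, and the argument $\mathit{nil}_{-1}$ is omitted.

$$\begin{aligned}
\mathit{nil}_0&=\kappa\ \mathit{nil}_0\ \mathit{nil}_0\ \mathit{nil}_0\\
\mathit{cons}_0\,k&=\kappa\ k\ k\ \mathit{nil}_0\\
\mathit{nil}_i\,c&=\kappa\ (\mathit{nil}_i\,(\mathit{cons}_{i-1}\,c))\ (\mathit{nil}_i\,(\mathit{cons}_{i-1}\,c))\ (c\ \mathit{nil}_{i-2})\\
\mathit{cons}_i\,k\,c&=\kappa\ (k\,(\mathit{cons}_{i-1}\,c))\ (k\,(\mathit{cons}_{i-1}\,c))\ (c\ \mathit{nil}_{i-2})
\end{aligned}$$

If $c:D_{i-1}(v)$, then $\mathit{cons}_{i-1}\,c$ has both types $D_{i-1}(0\cdot v)$ and $D_{i-1}(1\cdot v)$, and $c\ \mathit{nil}_{i-2}:V(v,Z,s_{i-1},Z)$. Together with $Z=0\cdot Z$, this types all four equations. The main term is $\mathit{nil}_n\,\mathit{nil}_{n-1}$, and the order is $n$.

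*Lower bound.* A node $V(u,v,s_{n-j},Z)$ represents a moment in sweep $j$. The stream $u$ lists the unread bits. The stream $v$ lists the bits written in this sweep, latest first. Both continue with $Z$.

The shadow shows the next bit to be read. The first two children consume this bit and write $0$ and $1$ respectively, and the third child begins the next sweep. In sweep $n$ both children write $0$, which is harmless because these bits are never read. So the shadow simulates $n$ sweeps, and Lemmas 1 and 3 give $d\ge n$ for $n\ge2$.

For $n=1$, the derivation contains $V(u,Z,Z,Z)$ for every $u=0\cdots0\cdot1\cdot Z$. The shadows below these nodes are pairwise different, since the leftmost branch displays $u$. So the shadow is not rational, and $d\ge1$ by Lemma 1. ∎

## 5 Realizers of Positive Order

We return to finite terms. The construction above used the infinite stream $Z$ so that the realizer did not have to know where the tape ends. We now obtain the same effect from unification.

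**Theorem 3.** *For every $1\le n\le\infty$ there are a non-overlapping program and a ground query that, over finite terms, has exactly one realizer and satisfies $(r,d)=(1,n)$. For $n\ge2$ the program has existential variables.*

By Theorem 1, it suffices to prove $r\le1$ and $d=n$. Section 5.1 treats $n\le2$, and Section 5.2 treats $n\ge3$.

### 5.1 Dictionaries of Orders One and Two

For $n=1$ take Example 1. The realizer of the subgoal $\mathrm{Eq}(\mathrm{Bush}^k(\mathrm{Char}))$ has a leftmost branch of length $k$. So the realizer of the query is not rational, and $r=d=1$.

For $n=2$ take the query $M(\mathrm{Nil})$ and the program

$$\begin{aligned}
\kappa_1&:\ N(u),\ M(0\cdot u),\ M(1\cdot u)\Rightarrow M(u)&\qquad\kappa_3&:\ R(y,z\cdot w,u)\Rightarrow R(z\cdot y,w,u)\\
\kappa_2&:\ R(y,\mathrm{Nil},u)\Rightarrow N(u)&\kappa_4&:\ \Rightarrow R(\mathrm{Nil},u,u)
\end{aligned}$$

Since terms are finite, the variable $y$ in $\kappa_2$ must be the reverse of $u$. So the derivation is unique. Its realizer is generated from $G\,\kappa_4$ by the scheme

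$$G\,a=\kappa_1\,(\kappa_2\,a)\,(G\,(\kappa_3\,a))\,(G\,(\kappa_3\,a)),$$

which has order one. Put $K(w)=\forall y\,u.\,R(y,w,u)\Rightarrow N(u)$. If $k:K(w)$, then $k\,\kappa_4:N(w)$ and $\lambda a.\,k\,(\kappa_3\,a):K(z\cdot w)$ for every $z$. Hence

$$g:\forall w.\,K(w)\Rightarrow M(w)\qquad g\,k=\kappa_1\,(k\,\kappa_4)\,\big(g\,(\lambda a.\,k\,(\kappa_3\,a))\big)\,\big(g\,(\lambda a.\,k\,(\kappa_3\,a))\big)$$

with main term $g\,(\lambda a.\,\kappa_2\,a)$ is a dictionary of order two.

In a tree of order at most one, the branches from the root to the leaves, written as words of labels and directions, form a context-free language [3]. Such a branch of our shadow first chooses bits $b_1,\dots,b_k$ by its directions at the $M$-nodes. It then enters $N$, and displays $b_1,\dots,b_k$ in the same order at the $R$-nodes. The branch language therefore has $\{w\#w\mid w\in\{0,1\}^*\}$ as a homomorphic image, so it is not context-free. By Lemma 1, $d=2$.

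### 5.2 Dictionaries of Every Higher Order

In this subsection a list cell $\mathrm{Cell}(z,y,x)$ has two fields $z,y$ and a tail $x$, and $t\cdot v$ abbreviates $\mathrm{Cell}(t,t,v)$. For $3\le n<\infty$, the program $\Phi_n$ has the following clauses, where $2\le i\le n$ and the last premise of $m_2$ is omitted.

$$\begin{aligned}
m_i&:\ L(v,u,x),\ M_i(u,0\cdot v),\ M_i(u,1\cdot v),\ M_{i-1}(v,\mathrm{Nil})\Rightarrow M_i(u,v)\\
\ell&:\ L(v,u,\mathrm{Cell}(z,0,x)),\ L(v,u,\mathrm{Cell}(z,1,x))\Rightarrow L(y\cdot v,u,x)\\
\ell_0&:\ P(u,x)\Rightarrow L(\mathrm{Nil},u,x)\\
p&:\ P(u,x)\Rightarrow P(z\cdot u,\mathrm{Cell}(z,y,x))\\
p_0&:\ \Rightarrow P(\mathrm{Nil},x)
\end{aligned}$$

The query is $M_n(\mathrm{Nil},\mathrm{Nil})$. The program $\Phi_\infty$ and its query are obtained by dropping the indices of $M$ and $m$, keeping all four premises.

The clause $m_i$ never takes $u$ apart. Instead, its first premise forces the existential variable $x$ to display an entry of $u$.

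**Lemma 4.** *Let $u=b_1\cdots b_k\cdot\mathrm{Nil}$ and $v$ be lists of bits, with $|v|=j$. Then $L(v,u,x)$ has a derivation for some ground $x$. If $j<k$, every such $x$ is a cell with first field $b_{j+1}$.*

*Proof.* Each branch uses $\ell$ exactly $j$ times and then uses $\ell_0$. It reaches $P(u,x')$, where $x'$ is $x$ with $j$ cells placed in front. This atom is derivable iff $x'$ begins with $k$ cells whose first fields are $b_1,\dots,b_k$. The second claim follows.

For the first claim, let $x$ be $u$ without its first $\min(j,k)$ entries. Choose the variables $z$ so that the $t$-th cell of $x'$ has first field $b_t$ for all $t\le\min(j,k)$. ∎

**Lemma 5.** *The query has exactly one realizer, and its order is at most one.*

*Proof.* Lemma 4 gives a derivation. In any derivation, the clause at a node is determined by its predicate and first argument, and these do not depend on the existential variables. So the realizer is unique. It is generated from $G_n\,(\ell_0\,p_0)\,p_0$ by

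$$G_i\,s\,t=m_i\ s\ \big(G_i\,(\ell\,s\,s)\,(p\,t)\big)\ \big(G_i\,(\ell\,s\,s)\,(p\,t)\big)\ \big(G_{i-1}\,(\ell_0\,t)\,p_0\big),$$

with the same conventions on indices as in the program. Indeed, the equation preserves the following invariant: at the node $M_i(u,v)$, the parameter $s$ is the realizer of $L(v,u,x)$, and $t=p^{|v|}\,p_0$. ∎

This scheme never compares $|v|$ with $|u|$. A dictionary has more to do, because it must supply the witness $x$.

**Lemma 6.** *The shadow of every derivation of the query simulates $n$ sweeps.*

*Proof.* A moment in sweep $j\le n-2$ is represented by a node $M_{n-j}(u,v)$. The list $u$ contains all bits written in the preceding sweep, and $v$ those written so far in the current sweep, both latest first. In sweep $0$ we have $u=\mathrm{Nil}$.

For $j\ge1$, the next bit to be read is entry $|v|+1$ of $u$. By Lemma 4, it is visible in the shadow at the first child. The automaton guesses the bit, and sends a copy of itself to that child to check the guess. It writes a bit by moving to the second or third child. It begins the next sweep at the fourth child. For $n=\infty$ this is the whole simulation.

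For finite $n$, the last two sweeps take place inside a derivation of $L$. Since $n-2\ge1$, sweep $n-2$ ends at a node $M_2(u,v)$ with $|v|=|u|$. The automaton begins sweep $n-1$ at the first child, $L(v,u,x)$. At each $\ell$-node it reads the head of the first argument. It writes a bit by choosing the child whose new cell has that bit as its second field.

At the end of this sweep the automaton passes through $\ell_0$ to $P(u,x')$. The second fields of the first $|u|$ cells of $x'$ are the bits just written, latest first. The $P$-branch displays them in this order, which simulates sweep $n$. The bits written in sweep $n$ are discarded. ∎

**Lemma 7.** *For $3\le n<\infty$, the query has a dictionary of order $n$.*

*Proof.* Define

$$\begin{aligned}
S(v,u,w)&=\forall x.\,P(w,x)\Rightarrow L(v,u,x)\\
C_2(w)&=\forall u\,v.\,S(v,u,w)\Rightarrow P(v,v)\Rightarrow M_2(u,v)\\
C_i(w)&=\forall u\,v.\,S(v,u,w)\Rightarrow P(v,v)\Rightarrow C_{i-1}(v)\Rightarrow M_i(u,v)\qquad(i\ge3).
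\end{aligned}$$

Informally, $w$ is the unread part of $u$. The formula $S$ has order one, so $C_i$ has order $i$. The lemmas are

$$\mathit{nil}_i:C_i(\mathrm{Nil})\quad(2\le i\le n),\qquad\mathit{cons}_i:\forall z\,w.\,P(w,w)\Rightarrow C_i(w)\Rightarrow C_i(z\cdot w)\quad(2\le i<n).$$

Their types have order at most $n$. With $E$, $E'$ and $T$ as abbreviations, their equations are

$$\begin{aligned}
\mathit{cons}_i\,q\,k\,s\,t\,c&=m_i\ (s\,(p\,q))\ E\ E\ T\\
\mathit{nil}_i\,s\,t\,c&=m_i\ (s\,p_0)\ E'\ E'\ T\\[2pt]
E&=k\ \big(\lambda a.\,\ell\,(s\,(p\,a))\,(s\,(p\,a))\big)\ (p\,t)\ (\mathit{cons}_{i-1}\,t\,c)\\
E'&=\mathit{nil}_i\ \big(\lambda a.\,\ell\,(s\,p_0)\,(s\,p_0)\big)\ (p\,t)\ (\mathit{cons}_{i-1}\,t\,c)\\
T&=c\ (\lambda a.\,\ell_0\,a)\ p_0\ \mathit{nil}_{i-2}.
\end{aligned}$$

For $i=2$ we omit the parameter $c$ and the arguments $T$ and $\mathit{cons}_1\,t\,c$. For $i=3$ we omit $\mathit{nil}_1$.

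We check the types. In both equations $t:P(v,v)$ and $c:C_{i-1}(v)$. Let $b$ be either bit.

- *Common parts.* We have $p\,t:P(b\cdot v,b\cdot v)$ and $\mathit{cons}_{i-1}\,t\,c:C_{i-1}(b\cdot v)$. Since $\lambda a.\,\ell_0\,a:S(\mathrm{Nil},v,v)$ and $p_0:P(\mathrm{Nil},\mathrm{Nil})$, we have $T:M_{i-1}(v,\mathrm{Nil})$.

- *Case $\mathit{cons}_i$.* Here $q:P(w,w)$, $k:C_i(w)$ and $s:S(v,u,z\cdot w)$. Then $s\,(p\,q):L(v,u,z\cdot w)$, which is the first premise of $m_i$ with witness $z\cdot w$. If $a:P(w,x)$, then $s\,(p\,a):L(v,u,\mathrm{Cell}(z,y,x))$ for every $y$. So the abstraction in $E$ has type $S(b\cdot v,u,w)$, and $E:M_i(u,b\cdot v)$.

- *Case $\mathit{nil}_i$.* Here $s:S(v,u,\mathrm{Nil})$, so $s\,p_0:L(v,u,x)$ for every $x$. This proves the first premise. It also gives the abstraction in $E'$ the type $S(b\cdot v,u,\mathrm{Nil})$. Hence $E':M_i(u,b\cdot v)$.

All lemmas are guarded. The main term is $\mathit{nil}_n\,(\lambda a.\,\ell_0\,a)\,p_0\,\mathit{nil}_{n-1}$. ∎

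Lemma 5 gives $r\le1$. Lemmas 1, 3 and 6 give $d\ge n$, and Lemma 7 gives $d\le n$ for finite $n$. This completes the proof of Theorem 3.

### 5.3 Programs without Existential Variables

Type class resolution is usually modelled by non-overlapping programs without existential variables [5]. For realizers of order two or more, these programs already exhibit every gap.

**Theorem 4.** *For all $2\le k\le n\le\infty$ there are a non-overlapping program without existential variables and a ground query that has exactly one derivation over finite terms, with $(r,d)=(k,n)$.*

*Proof.* Let $\Theta_n$ have the query $W(\mathrm{Nil})$ and the following clauses, where $0\le i<n$ and $\tau_0$ has no premise. For $n=\infty$ we drop the indices and keep the premise of $\tau$.

$$\begin{aligned}
\alpha&:\ W(0\cdot v),\ W(1\cdot v),\ V_{n-1}(v,\mathrm{Nil})\Rightarrow W(v)\\
\beta_i&:\ V_i(u,0\cdot v),\ V_i(u,1\cdot v)\Rightarrow V_i(z\cdot u,v)\\
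\tau_i&:\ V_{i-1}(v,\mathrm{Nil})\Rightarrow V_i(\mathrm{Nil},v)
\end{aligned}$$

Let $\Theta'_n$ be obtained by splitting each $\beta_i$ into two clauses, for $z=0$ and $z=1$. In both programs the query has exactly one derivation. We make three observations.

(a) *The shadow for $\Theta_n$ simulates $n$ sweeps, and so does the realizer for $\Theta'_n$.* Sweep $0$ runs through the $W$-nodes, and sweep $j\ge1$ through the nodes $V_{n-j}(u,v)$. As in Theorem 2, $u$ is unread and $v$ is written. The third child of $\alpha$ and the child of $\tau_i$ begin new sweeps. In $\Theta'_n$ the clause name itself shows the bit being read.

(b) *For finite $n$, both programs have dictionaries of order $n$.* Put $D_0(u)=\forall v.\,V_0(u,v)$ and $D_i(u)=\forall v.\,D_{i-1}(v)\Rightarrow V_i(u,v)$. Declare $g:\forall v.\,D_{n-1}(v)\Rightarrow W(v)$. For $i<n$, declare $\mathit{nil}_i:D_i(\mathrm{Nil})$ and $\mathit{cons}_i:\forall z\,u.\,D_i(u)\Rightarrow D_i(z\cdot u)$. The following equations are typed as in Theorem 2, again omitting $\mathit{nil}_{-1}$.

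$$\begin{gathered}
\mathit{nil}_0=\tau_0\qquad\mathit{nil}_i\,c=\tau_i\,(c\ \mathit{nil}_{i-2})\\
\mathit{cons}_0\,a=\beta_0\,a\,a\qquad\mathit{cons}_i\,a\,c=\beta_i\,(a\,(\mathit{cons}_{i-1}\,c))\,(a\,(\mathit{cons}_{i-1}\,c))\\
g\,c=\alpha\,(g\,(\mathit{cons}_{n-1}\,c))\,(g\,(\mathit{cons}_{n-1}\,c))\,(c\ \mathit{nil}_{n-2})
\end{gathered}$$

The main term is $g\,\mathit{nil}_{n-1}$. For $\Theta'_n$ we use one copy of $\mathit{cons}_i$ for each bit $z$.

(c) *The realizer for $\Theta_n$ has order at most two.* Write $f'_i=\lambda a.\,\beta_i\,(f_i\,a)\,(f_i\,a)$ for $0\le i<n$. Starting from identity functions, the realizer is generated by

$$G\,\underline f=\alpha\ (G\,\underline{f'})\ (G\,\underline{f'})\ \big(f_{n-1}(\tau_{n-1}(\cdots f_1(\tau_1(f_0\,\tau_0))\cdots))\big).$$

For $n=\infty$ there is one parameter $f$, and the last argument is $H\,f$, where $H\,f=f\,(\tau\,(H\,f))$.

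Now take disjoint copies of $\Theta_n$ and $\Theta'_k$. Add a clause whose premises are their two queries and whose head is a new atom $Q$. The realizer of $Q$ has order at most $k$, by (b), (c) and Lemma 1. It simulates $k$ sweeps in its second subtree, so $r=k$ by Lemma 3. Similarly, $d\le n$ by (b). The shadow simulates $n$ sweeps in its first subtree, so $d=n$. ∎

We can now list all possible pairs.

**Theorem 5 (Classification).** *Over finite terms, a pair $(r,d)$ arises from a realizer of a ground query iff $r=d=0$ or $1\le r\le d\le\infty$. Each such pair arises from a non-overlapping program and a query with exactly one realizer.*

*Proof.* Lemma 1 gives $r\le d$, and Theorem 1 shows that $r=0$ implies $d=0$. A single fact gives $(0,0)$. Theorem 3 gives the pairs with $r=1$, and Theorem 4 gives those with $r\ge2$. ∎

## 6 Conclusions and Future Work

The correspondence of [7] between realizers and typed proofs extends from finite realizers to rational ones, as long as terms are finite. It extends to no higher level of the hierarchy of recursion schemes. From order one onwards, the order of the realizer implies nothing about the order of the dictionary except $r\le d$. Every additional level of nested implication types new realizers of order one, and all levels together still miss some. With rational streams, the same happens for one clause and one cyclic proof term. A method of constructing dictionaries must therefore account for the data in the goals as well as the shape of the evidence.

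We have not determined which pairs $(1,d)$ occur for non-overlapping programs without existential variables. Our results also concern the connectives $\Rightarrow$ and $\forall$ only. We leave open how existential quantifiers in lemmas, or the higher-order fixpoint terms of [1], affect the exact orders.

## A Proof of Lemma 1

*The derivation.* Annotate the proof terms according to their typing derivations. Write $\Lambda x.e$ for generalization, $e[t]$ for instantiation, and $\kappa^\sigma$ for a use of a clause. Replace any term variables that remain free by a constant. Add the reduction $(\Lambda x.e)[t]\to[t/x]e$.

By the usual substitution lemmas, reduction preserves types. A new step removes one $\Lambda$ and leaves the unannotated term unchanged. So annotated head reduction terminates whenever unannotated head reduction does. A closed head normal form of ground atomic type $A'$ has the shape $\kappa^\sigma e_1\dots e_m$, with $\sigma H=A'$ and $e_i:\sigma B_i$ for a ground $\sigma$. Unfolding the main term therefore yields a derivation of $A$ with realizer $\rho$.

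*The shadow.* Let $X$ be the finite set of cuts of ground terms. The cut of $f(t_1,\dots,t_k)$ is determined by $f$ and the cuts of the $t_i$. Hence a valuation $\eta$ of term variables in $X$ extends to terms and atoms.

We translate into simple types with finite products:

$$A^*=o,\qquad(F\Rightarrow G)^*=F^*\to G^*,\qquad(\forall x.F)^*=\textstyle\prod_{\xi\in X}F^*.$$

A product has the order of its factors, so this preserves orders. Note that $([t/x]F)^*=F^*$. The translation $|e|_\eta$ of proof terms fixes variables and lemma names, commutes with abstraction and application, and satisfies

$$|\Lambda x.e|_\eta=\big\langle\,|e|_{\eta[x\mapsto\xi]}\,\big\rangle_{\xi\in X},\qquad|e[t]|_\eta=\mathrm{proj}_{\eta(t)}\,|e|_\eta,$$

$$|\kappa^\sigma e_1\dots e_m|_\eta=(\kappa,\eta(\sigma H))\ |e_1|_\eta\dots|e_m|_\eta.$$

Here the label $(\kappa,\eta(\sigma H))$ is used as a constant of arity $m$. Induction on $e$ gives

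$$|[t/x]e|_\eta=|e|_{\eta[x\mapsto\eta(t)]},\qquad|[e'/a]e|_\eta=\big[\,|e'|_\eta/a\,\big]\,|e|_\eta.$$

Thus each annotated head step is matched by a beta-step, a projection or an unfolding, and the translated equations generate the shadow.

Finally, remove products by the isomorphisms $U\to(V\times W)\cong(U\to V)\times(U\to W)$ and $(U\times V)\to W\cong U\to V\to W$. Each equation becomes a finite tuple of product-free equations, and no order increases. This gives a scheme of order at most $n$ for the shadow. Forgetting the atoms in its constants gives a scheme for $\rho$. ∎

## B Proof of Lemma 2

Let $m\ge2$ be the input length. Put $\exp_0(m)=m$ and $\exp_{k+1}(m)=2^{\exp_k(m)}$, so that $k$-EXPTIME is $\bigcup_c\mathrm{DTIME}(\exp_k(m^c))$.

A *relay machine* is an alternating Turing machine with two additional stacks, In and Out, both initially empty. It has three stack instructions:

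- *push* a letter on Out;
- *pop* a letter from In, rejecting if In is empty;
- *turn*, which replaces In by Out and empties Out.

Let $R_k(S)$ be the class of languages accepted with work space $O(S)$ and at most $k$ turns on each branch.

**Step 1: one turn saves one exponential.** We show that $R_k(2^S)\subseteq R_{k+1}(S)$ for $S=\exp_j(\lceil\log_2m\rceil)$ and every $j\ge0$.

Let $M$ be a machine for the left side. Since $2^S\ge m$, we may keep its input and work space on one tape of length $N=O(2^S)$. A *snapshot* is the word of length $N$ that describes this tape, the head and the state. Each symbol of the next snapshot is determined by three adjacent symbols of the current one, the transition taken and the letter popped, if any.

The simulating machine keeps the current snapshot on top of Out. It keeps the state and scanned symbol of $M$ in its finite control. Deleting all snapshot symbols from its stacks gives the stacks of $M$. It first pushes the initial snapshot, and then simulates each step as follows.

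1. It chooses a transition, existentially or universally as $M$ does.
2. It performs the stack instruction, if any. To pop, it discards snapshot symbols until it finds a letter. After a turn, it transfers the current snapshot from In to Out. This mirrors the snapshot, and later snapshots are written in the new orientation. It rejects rather than simulate a $(k+1)$-st turn.
3. It guesses and pushes the next snapshot, with exactly one head position, and notes the new state and scanned symbol.
4. It branches universally, either to continue or to verify. To verify, it turns and chooses a position universally. Using counters of $O(S)$ bits, it reads the relevant symbols of the two topmost snapshots. It then halts, accepting iff they are consistent.

It accepts or rejects when $M$ does. In an accepting computation tree every guessed snapshot has been verified at every position. Conversely, correct guesses pass all verifications. So the two machines accept the same language, and each branch of the new one has at most $k+1$ turns.

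**Step 2: hard languages.** By [2], $\mathrm{ASPACE}(S)=\bigcup_c\mathrm{DTIME}(c^S)$ for $S\ge\log m$. Applying Step 1 $n$ times gives

$$\mathrm{DTIME}(\exp_n(m))\subseteq\mathrm{ASPACE}(\exp_{n-1}(m))\subseteq R_0(\exp_n(\lceil\log_2m\rceil))\subseteq R_n(\log m).$$

By the time hierarchy theorem, the first class contains a language outside $(n-1)$-EXPTIME.

With unboundedly many turns, a logarithmic-space relay machine can simulate any Turing machine. It copies the input to Out, and rewrites the current configuration, in mirror image, after each turn. So it can accept the halting problem.

**Step 3: from turns to sweeps.** We convert a logarithmic-space relay machine with at most $n$ turns into an $n$-sweep machine. At first we allow the tape to hold stack letters, a blank $\square$ and an end mark $\#$.

A *free move* writes a symbol and requires the symbol read to be $\square$, rejecting otherwise. The sweeping machine proceeds as follows.

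- Each sweep begins with a free move writing $\#$.
- Before each stack instruction, it makes an existentially chosen number of free moves writing $\square$.
- A push is a free move writing the letter.
- A pop writes blanks up to and including the move that reads a non-blank symbol. It rejects if this symbol is $\#$, and otherwise returns it.
- A turn writes blanks up to and including the move that reads $\#$, and then begins the next sweep.

In sweep $0$ nothing is read: free moves succeed, a pop rejects, and a turn ends the sweep at once.

This machine obeys Definition 6 on every branch. Deleting $\square$ and $\#$ from the unread and the newly written parts of the tape gives In and Out. So it accepts only inputs that the relay machine accepts.

Conversely, take a finite accepting tree of the relay machine, with at most $h$ stack instructions on each branch. Put $g_h=0$ and $g_{j-1}=1+h(g_j+1)$. In sweep $j$, insert $g_j$ blanks before every instruction. Then each non-blank symbol written in a completed sweep $j-1$ is followed by at least $g_{j-1}$ blanks. So sweep $j$ finds at least $g_{j-1}$ blanks at its start and after each successful pop. It makes at most $1+h(g_j+1)=g_{j-1}$ free moves in total, so all of them succeed.

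Finally, encode the symbols by $b$ bits each, and represent a cell by a block of $2b$ bits with the code in the half written last. On entering a block, the machine reads the mirrored old code from the first $b$ bits, overwriting them with zeros. It then writes the new code over the remaining $b$ bits. This gives a binary tape with the same number of sweeps. ∎
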